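# On the Number of Parameters Needed in Homotopy Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd measured the cost of a homotopy between two linear programs by its length in a Riemannian metric on parameter space. We ask how closely a homotopy with few parameters can approach the shortest one. We consider the logarithmic barrier on a bounded feasible region with $n$ variables, keep the right-hand side fixed, and start at the analytic center. For each fixed $k$, the best path made of $k$ line segments is longer than the shortest path by a worst-case factor of order exactly $n^{1/(4k)}$. For arbitrary curves in the best $k$-dimensional affine family of data, the order is between $n^{1/(6k)}$ and $n^{1/(4k)}$. In this setting, $\Theta(\ln n/\ln\ln n)$ parameters are necessary and sufficient to guarantee a factor $(\ln n)^a$, for any fixed $a>1$.

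**Key words:** homotopy methods, interior-point algorithms, linear programming, Riemannian metrics, lower bounds

## 1 Introduction

A homotopy method deforms the data of an easy problem into the given data and tracks the solution. Todd [8] introduced a metric on the space of data in which length counts short Newton steps, and proposed moving along a shortest path. Algorithms seldom use the whole space, however. They interpolate linearly, or adjust two or three scalars on which the data depend linearly. Can the shortest path in Todd's complexity bound be replaced by one involving only a few parameters, if these are chosen as well as possible for the problem at hand?

We show that it cannot, for homotopies that vary the cost vector and the barrier parameter, keep the right-hand side fixed, and start at the analytic center of a bounded region. With $n$ variables, $k$ line segments always come within a factor $6k\,n^{1/(4k)}$ of the shortest path. Conversely, for $n\ge 10^{7k}$ we construct

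- a problem on which every path of $k$ segments loses a factor $\Omega(k^{-2}n^{1/(4k)})$, and
- a problem on which every curve in every $k$-dimensional affine family of data loses a factor $\Omega(k^{-2}n^{1/(6k)})$.

The path and the family may be chosen with full knowledge of the solution, and the path need not be monotone.

In our examples the variables form generations, each more expensive to move than the one before. As a generation moves, it frees the members of the next one in succession. Since length is a Euclidean norm, it is much cheaper to move those members together than in succession. A short path must therefore hold them back with the cost vector and release them later. We prove that each generation uses up one direction in cost space in this way.

Section 2 fixes the setting and Section 3 proves the upper bound. Section 4 constructs the examples, Section 5 shows what a short path must do on them, and Section 6 derives the lower bounds.

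The closest earlier result is due to Nesterov and Nemirovski [6]. On a bounded set with a $\nu$-self-concordant barrier, the primal central path is within a factor $O(\nu^{1/4})$ of the shortest path, up to logarithmic terms. This corresponds to $k=1$, and our Lemma 3.1 is a version of their argument. Our contribution is the case $k\ge2$, for which we know of no earlier polynomial lower bound. Multi-parameter surfaces of centers were introduced in [5]. Nesterov and Todd [7] showed that the primal-dual central path is within a factor $\sqrt2$ of being shortest; there the cost vector is fixed and the barrier parameter decreases.

We borrow the device of repeating constraints from Deza, Nematollahi, and Terlaky [4], and that of using powers of one large number as data from Allamigeon, Benchimol, Gaubert, and Joswig [1]. Bounding a rank by comparing orders of magnitude is the idea behind tropical rank [3]. For pivoting with one parameter, Black and Xue [2] give a lower bound that likewise holds for every auxiliary objective.

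Products, quotients, and logarithms of vectors are taken componentwise, and $x^{(j)}$ is the $j$th component of $x$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Homotopies with few parameters

Let $A$ have full row rank, and let $P:=\{x\in\Re^n_{++}:Ax=b\}$ be nonempty and bounded. For $\lambda=(c,\mu)\in\Lambda:=\Re^n\times\Re_{++}$, the system
$$x\in P,\qquad A^\top y+s=c,\qquad s=\mu x^{-1}$$
has a unique solution, which is smooth in $\lambda$. Its primal part $x=x(\lambda)$ depends only on $c/\mu$ modulo the range of $A^\top$, and
$$q^\top c/\mu=q^\top x^{-1}\quad\text{whenever }Aq=0. \tag{2.1}$$
In particular,
$$\sum_j \tilde x^{(j)}/x^{(j)}=n+c^\top(\tilde x-x)/\mu\quad\text{for all }\tilde x\in P. \tag{2.2}$$
Every $p\in P$ equals $x(\mu p^{-1},\mu)$, and $c=0$ gives the analytic center.

For a piecewise smooth path in $\Lambda$, the length defined in [8, (3.11) and (3.13)] and its primal part are
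$$\ell_\Lambda:=\int\big(\|\dot x/x\|_2^2+\|\dot s/s\|_2^2\big)^{1/2}dt,\qquad \ell_P:=\int\|\dot x/x\|_2\,dt.$$
Since $s=\mu x^{-1}$,
$$\ell_P\le\ell_\Lambda\le\sqrt2\,\ell_P+\sqrt n\int|\dot\mu|/\mu\;dt. \tag{2.3}$$
Let $d_\Lambda(\lambda_0,\lambda_1)$ be the infimum of $\ell_\Lambda$ over paths from $\lambda_0$ to $\lambda_1$, and put $x_i:=x(\lambda_i)$. As $\ell_\Lambda$ is Euclidean length in $(\ln x,\ln s)$,
$$\|\ln(x_0/x_1)\|_2\le d_\Lambda(\lambda_0,\lambda_1),\qquad \sqrt n\,|\ln(\mu_0/\mu_1)|\le\sqrt2\,d_\Lambda(\lambda_0,\lambda_1). \tag{2.4}$$

A *$k$-parameter homotopy* is a piecewise smooth path in $\Lambda$ contained in an affine subspace of dimension at most $k$. A *$k$-segment homotopy* is a polygonal path in $\Lambda$ with at most $k$ segments, and is a special case. Along a segment in $\Lambda$, the vector $c/\mu$ also moves monotonically along a segment.

## 3 Short polygonal paths

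The primal length of a segment depends only on the primal solutions $p,p'$ at its ends. We denote it by $L(p,p')$. Let $\eta(\rho):=\rho-1-\ln\rho$. We use the elementary inequalities
$$\frac{(\rho-1)^2}{2\max(1,\rho)}\le\eta(\rho)\le\tfrac12\max(1,\rho)\ln^2\rho,\qquad \eta(\rho)\le|\ln\rho|\ \text{ if }\rho\le2. \tag{3.1}$$

**Lemma 3.1** *Let $\rho:=p'/p$ and $H:=\sum_j\eta(\rho^{(j)})$. If $R\ge0$ and every $\rho^{(j)}\ge e^{-R}$, then $L(p,p')^2\le2(R+1.1)H$. If $\|\ln\rho\|_2\le1$, then $L(p,p')\le1.1\|\ln\rho\|_2$.*

**Proof.** Assume $p\ne p'$, and take $\mu=1$ and $c(t)=(1-t)p^{-1}+t(p')^{-1}$. Differentiating (2.1) and then putting $q=\dot x$ gives $\|\dot x/x\|_2^2=-\dot c^\top\dot x$. Also $t\dot c=c-p^{-1}$ and $c^\top\dot x=(x^{-1})^\top\dot x$. Hence
$$\int_0^1\|\dot x/x\|_2^2\,dt=K:=\sum_j\frac{(\rho^{(j)}-1)^2}{\rho^{(j)}},\qquad\int_0^1t\,\|\dot x/x\|_2^2\,dt=H.$$
The Cauchy–Schwarz inequality with weight $t+H/K$ gives $L^2\le2H\ln(1+K/H)$. By (3.1), $K\le2e^RH$, which proves the first claim. The second follows from $L^2\le K$ and $2\cosh z-2\le1.1z^2$ for $|z|\le1$. □

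**Lemma 3.2** *Let $x_0,x_1\in P$, $z:=\ln(x_0/x_1)$, and $d:=\|z\|_2$. Suppose that $x_0$ is the analytic center or that $x_1\le2x_0$. Then for each $k\ge1$ there are points $p_0=x_0,p_1,\dots,p_k=x_1$ in $P$ with $L(p_{i-1},p_i)\le3n^{1/(4k)}d$ for all $i$.*

**Proof.** If $d\le1$, take $p_1=\dots=p_k=x_1$. Otherwise set $G:=n^{1/(2k)}$ and $\tau_i:=dG^i/\sqrt n$, so that $\tau_k=d$. Let
$$p_i:=(1-\theta_i)x_0+\theta_ix_1,\qquad\theta_0:=0,\quad\theta_i:=1-e^{-\tau_i}\ (0<i<k),\quad\theta_k:=1.$$
For $i\ge1$ we have $\theta_i\le\min(1,\tau_i)$. The components of $\rho:=p_i/p_{i-1}$ satisfy $\rho^{(j)}\ge e^{-\tau_i}$ and $|\ln\rho^{(j)}|\le|z^{(j)}|$. We apply Lemma 3.1 with $R=\tau_i$.

First let $i=1$. Either hypothesis gives $\sum_j\eta(x_1^{(j)}/x_0^{(j)})\le\|z\|_1$, by (2.2) or (3.1) respectively. Convexity of $\eta$ then yields $H\le\theta_1\sqrt n\,d$. Thus $L^2\le4.2\,\tau_1\sqrt n\,d=4.2\,Gd^2$.

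Now let $i\ge2$ and $\tau:=\tau_{i-1}$. Note that $\rho^{(j)}\le\theta_i/\theta_{i-1}$. Dropping the index $j$, we claim that
$$\eta(\rho)\le2\min(G,1/\tau)\,z^2.$$

- If $\tau\le1$, then $\theta_{i-1}\ge\tau/2$. So $\rho\le2\min(G,1/\tau)$, and (3.1) applies.
- If $\tau>1$ and $|z|\ge\tau/2$, then $\rho\le2$. So $\eta(\rho)\le|z|\le2z^2/\tau$.
- If $\tau>1$ and $|z|<\tau/2$, the mean value theorem gives $|\ln\rho|\le|\ln(1-e^{-\tau}+e^{z-\tau})|\le2e^{-\tau/2}|z|$. Again $\rho\le2$, so $\eta(\rho)\le4e^{-\tau}z^2\le2z^2/\tau$.

Therefore $L^2\le4(G\tau+1.1)\min(G,1/\tau)\,d^2\le8.4\,Gd^2$. □

**Theorem 3.1** *Let $P$ be bounded, $\lambda_0,\lambda_1\in\Lambda$, and $k\ge1$. If $c_0=0$, some $k$-segment homotopy from $\lambda_0$ to $\lambda_1$ has*
$$\ell_\Lambda\le6k\,n^{1/(4k)}\,d_\Lambda(\lambda_0,\lambda_1).$$
*For arbitrary $c_0$, the same holds with $2k$ segments and with $10$ in place of $6$.*

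**Proof.** If $c_0=0$, take the points of Lemma 3.2. Otherwise apply that lemma twice, from $(x_0+x_1)/2$ to each end. Use $(\mu p^{-1},\mu)$ as the vertex for each intermediate point $p$, with values of $\mu$ running monotonically from $\mu_0$ to $\mu_1$. The bounds follow from (2.3) and (2.4). □

Like the shortest path itself, these vertices depend on $x_1$. The theorem says that a short homotopy exists, but not how to find it.

## 4 Two examples

Fix $k\ge1$ and $n\ge10^{7k}$. Example A is designed for curves and Example B for polygonal paths. Put $Q:=M^{3/2}$ in A and $Q:=8M$ in B, where $M$ is the largest power of 4 with $(10Q^2)^k\le n$. Then $M\ge64$, $Q\ge8M$, and
$$\sqrt M=\Omega(n^{1/(6k)})\ \text{ in A},\qquad\sqrt M=\Omega(n^{1/(4k)})\ \text{ in B}. \tag{4.1}$$

Let $D:=Q^k$, $\delta_i:=Q^{k-i}$, and $T:=n^\beta$. We write $v\lesssim v'$ for $v\le n^{O(1)}v'$, and $v\approx v'$ if also $v'\lesssim v$. The hidden exponents do not depend on $\beta$. We fix an absolute integer $\beta\ge1000$ so large that every hidden factor below is at most $T^{.001}$.

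### 4.1 The trees

Each node $a$ carries an interval $[l_a,r_a]$ with midpoint $\omega_a$. Its parent is denoted by $a^-$. Generation $i$ will consist of $M^i$ nodes whose intervals have length $\delta_i$.

In Example A, the root has interval $[0,D]$ and forms generation $i_0:=0$.

In Example B, the root has interval $[0,M\delta_1]$. Bisecting repeatedly gives a binary tree with $M$ leaves, which form generation $i_0:=1$. The other $M-1$ nodes of this binary tree are called *relays* and belong to no generation.

In both examples, a node $a$ of generation $i$, $i_0\le i<k$, has $M$ children in generation $i+1$, with intervals
$$[\,r_a-(2j+1)\delta_{i+1},\ r_a-2j\delta_{i+1}\,],\qquad j=1,\dots,M.$$
These lie in $[\omega_a,r_a]$, within $3M\delta_{i+1}$ of $r_a$.

### 4.2 The constraints

Each node has variables $u_a,h_a$, and each node other than the root also has $\sigma_a,f_a,g_a$. The constraints are
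$$u_a+h_a=2T^{r_a},\qquad u_a+\sigma_a=u_{a^-}+f_a,\qquad f_a+g_a=3T^{l_a}. \tag{4.2}$$
Thus $u_a$ cannot rise much above $T^{l_a}$ until its parent does. We call $f_a,g_a,h_a$ *guards*.

A variable $v$ occurs in $w_v$ copies, which are set equal by further equations. The multiplicities are as follows.

| node | $u_a$ | each guard | $\sigma_a$ in A | $\sigma_a$ in B |
|---|---|---|---|---|
| generation $i$ | $Q^{2i}/M^i$ | $D^2/M^i$ | $Q^{2i}/M^{i+2}$ | $1$ |
| relay | $1$ | $D^2/M$ | – | $1$ |

These are integers, and their total is $N\le5(k+1)D^2\le n$. We add $n-N$ variables fixed at 1. The resulting matrix $A$ has full row rank and entries $0,\pm1$, and $P$ is bounded.

Let $x_1\in P$ be the point with $u_a=T^{l_a}$ and $f_a=2T^{l_a}$ for all $a$. Set
$$c_1:=x_1^{-1},\qquad\lambda_1:=(c_1,1),\qquad\lambda_0:=(0,1).$$
All data are rational, with $O(\sqrt n\ln n)$ bits per entry.

Define the *nominal value* of $u_a$ and $h_a$ to be $T^{r_a}$, that of $f_a$ and $g_a$ to be $T^{l_a}$, and that of $\sigma_a$ to be $T^{r_{a^-}}$. On $P$, no variable exceeds five times its nominal value.

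Let $\hat x\in P$ have $f_a=2T^{l_a}$ and $u_a=\hat u_a:=2^{-\nu}T^{r_a}$, where $\nu$ is the depth of $a$. Since $2^\nu\le n$ and $\hat u_{a^-}\ge2\hat u_a$, each variable at $\hat x$ is $\approx$ its nominal value. The same holds at the analytic center $x_0$, because (2.2) gives $x_0\ge\hat x/n$.

**Lemma 4.1** *In both examples, $d_\Lambda(\lambda_0,\lambda_1)=O(kD\ln T)$.*

**Proof.** A curve $x(t)$ in $P$ is traced by $(x(t)^{-1},1)$, and the segment from $(x_0^{-1},1)$ to $\lambda_0$ has length zero. By (2.3), it suffices to join $x_1$ to $x_0$ with $\ell_P=O(kD\ln T)$. Note that $W$ coordinates satisfying $|d\ln v/d\theta|\le\chi(\theta)$ contribute at most $\sqrt W\int\chi\,d\theta$ to $\ell_P$.

We move from $x_1$ to $\hat x$ one depth at a time, starting with the root and keeping every $f_a$ fixed. The nodes at one depth have intervals of a common length $\delta$. For these nodes put $u_a=\theta\hat u_a$, and raise $\theta$ to 1 from its initial value, which is at least $T^{-\delta}$. For generation $i$, three groups of variables change.

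- The $u_a$ have $Q^{2i}$ copies in all, and $\chi=1/\theta$. They contribute at most $Q^i\delta_i\ln T=D\ln T$.
- The $h_a$ and $\sigma_a$ have at most $2D^2$ copies. They remain at least $\hat u_a$, so $\chi=1$ and they contribute $O(D)$.
- The slacks $\sigma_{a'}=u_a+T^{l_{a'}}$ of the children have at most $Q^{2i+2}/M^2$ copies, and $\chi=1/(\theta+T^{-3M\delta_{i+1}})$. They contribute $O(Q^{i+1}\delta_{i+1}\ln T)=O(D\ln T)$.

For the relays at depth $\nu$, we have $\delta\le2^{-\nu}D$. At most $4\cdot2^\nu$ coordinates of types $u$ and $\sigma$ change, all with $\chi=1/\theta$. The $h_a$ have $2^\nu D^2/M$ copies and $\chi=1$. Summing over $\nu<\log_2M$ gives $O(D\ln T)$.

Finally, join $\hat x$ to $x_0$ by a straight line. At most $N$ coordinates change, each by a factor at most $T$. We may take $\chi=1/(\theta+T^{-1})+1/(1-\theta+T^{-1})$, which gives $O(\sqrt k\,D\ln T)$. □

## 5 What a short homotopy must do

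From now on we run homotopies backwards, over $0\le t\le1$, so that $\lambda(1)=\lambda_0$. In Example A we consider any path with $x(0)\le2nx_1$. In Example B we consider a $k$-segment homotopy with $\lambda(0)=\lambda_1$, and let $t^*$ be the time at which its first segment ends. Throughout this section we assume that
$$\ell_P\le B\ln T,\qquad B:=\epsilon D\sqrt M/k,\qquad\epsilon:=.001. \tag{5.1}$$
We write $\xi_a:=\log_Tu_a$.

### 5.1 Quiet nodes

For a variable $v$, let $\Delta_v:=\max_t|\log_Tv(t)-\log_Tv(1)|$. At all times,
$$v\gtrsim T^{-\Delta_v}\cdot(\text{nominal value of }v). \tag{5.2}$$
Minkowski's integral inequality and (5.1) give $\sum_vw_v\Delta_v^2\le B^2$.

For $a$ in generation $i$, let $E_a$ be the part of this sum coming from the variables of $a$ and of its children. Call $a$ *quiet* if $E_a\le9B^2/M^i$. Since $\sum_aE_a\le2B^2$, the proportions of nodes that are not quiet, summed over the generations, total at most $2/9$.

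For a quiet node of generation $i\ge1$, the multiplicities give
$$\Delta_{u_a}\le3B/Q^i\le3\epsilon\delta_{i-1},\qquad\text{and in A,}\quad\Delta_{\sigma_a}\le3BM/Q^i\le3\epsilon\delta_{i-1}. \tag{5.3}$$
Each guard $v$ of a quiet node or of one of its children satisfies
$$\Delta_v\le3B\sqrt M/D\le\epsilon\delta_{k-1}. \tag{5.4}$$
The guards of all relays and of all nodes of generation 1 also satisfy (5.4), since their multiplicity is $D^2/M$.

### 5.2 Reading a node from the cost vector

To each node $a$ in a generation we attach a vector $q_a$ with $Aq_a=0$, and set
$$\varphi_a(t):=T^{\omega_a}\,q_a^\top c(t)/\mu(t).$$
This is a linear function of $c/\mu$, and (2.1) expresses it in terms of $x$. Write $[v]:=w_v/v$. Entries of $q_a$ not mentioned below are zero.

Except in generation 1 of Example B, let $q_a$ be $+1$ on $u_a$ and $-1$ on $h_a$ and $\sigma_a$. For each child $a'$, let it be $-1$ on $f_{a'}$ and $+1$ on $g_{a'}$. Then
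$$\varphi_a=T^{\omega_a}\big([u_a]-[\sigma_a]\big)+\Gamma_a, \tag{5.5}$$
where $\Gamma_a$ collects the terms from guards. The term $[\sigma_a]$ is absent at the root.

For $a$ in generation 1 of Example B, let $q_a$ be $+1$ on $u_{a'}$ and $-1$ on $h_{a'}$ for every $a'$ on the branch from the root to $a$. Now consider a node $a'$ off this branch whose parent is on it. If $r_{a'}\le l_a$, call it *left* and put $+1$ on $\sigma_{a'}$. Otherwise put $-1$ on $f_{a'}$ and $+1$ on $g_{a'}$. Then
$$\varphi_a=T^{\omega_a}S_a+\Gamma_a,\qquad S_a:=\sum_{a'\text{ on the branch}}[u_{a'}]+\sum_{a'\text{ left}}[\sigma_{a'}]. \tag{5.6}$$
We have
$$S_a(0)\approx1,\qquad S_a\ge1/u_a,\qquad S_a\lesssim1/u_a\ \text{ if }\xi_a\ge l_a+\delta_1/10. \tag{5.7}$$
For the first relation, note that all components of $x_1$ are at least 1 and that $u=1$ at the root. For the last, (4.2) shows that each ancestor has $u_{a'}\ge u_a-3nT^{l_a}\ge u_a/2$. Each left node then has $\sigma_{a'}\ge u_a/2-2T^{l_a}\ge u_a/4$.

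Every guard occurring in (5.5) or (5.6) has nominal value at least $T^{\omega_a}$. By (5.2) and (5.4), a quiet node satisfies
$$|\Gamma_a(t)|\le T^{.01\delta_{k-1}}\quad\text{for all }t. \tag{5.8}$$
For a quiet node in generation 1 of Example B, we also have
$$|\Gamma_a(t)|\le T^{.01\delta_1}\quad\text{for all }t. \tag{5.9}$$
If $k\ge2$, this follows from (5.8). If $k=1$, then $c/\mu=\alpha c_1$ with $0\le\alpha\le1$, and (2.2) gives $x(t)\ge x_1/(2n)$. All guards are then $\gtrsim$ their nominal values, so (5.9) holds in this case too.

### 5.3 Held nodes

We assign a time $t_a$ to each node $a$ of generation $i$. For $i=i_0$, let $t_a:=0$ in A and $t_a:=t^*$ in B. For $i>i_0$, let
$$t_a':=\max\{t:\xi_{a^-}(t)\le l_a\},\qquad t_a:=\max\{t:\xi_{a^-}(t)\le r_a+\delta_i\}.$$
These times lie in $(0,1)$, because $\xi_{a^-}(0)\le l_{a^-}+.001$ and $\xi_{a^-}(1)\ge r_{a^-}-.001$. From (4.2), for $i>i_0$,
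$$\sigma_a(t)\ge T^{r_a+\delta_i}-2T^{r_a}\ge T^{r_a}\quad\text{for }t\ge t_a. \tag{5.10}$$
Call $a$ *held* if $\xi_a(t_a)\le l_a+\delta_i/4$. The root in Example A is held.

**Lemma 5.1** *In each generation $i\ge1$, the proportion of nodes that are quiet but not held is at most $20\epsilon/k$.*

**Proof.** We give each such node a time window in which $\xi_a$ gains at least $\delta_i/20$. At almost every time, at most $M^{i-1}$ of these windows will be open.

Suppose $i>i_0$, and use $[t_a',t_a]$. By (4.2), $u_a(t_a')\le4T^{l_a}$, so the gain is as claimed. The intervals $[l_a,r_a+\delta_i]$ of siblings have disjoint interiors, and hence so do their windows. There are $M^{i-1}$ families of siblings.

Suppose $i=1$ in Example B. On the first segment,
$$\varphi_a=T^{-\tau}\varphi_a(0)+(1-T^{-\tau})\varphi_a(t^*),$$
where $\tau$ increases from 0 to $\infty$ and does not depend on $a$. By (5.7) and (5.9), $\varphi_a(0)\approx T^{\omega_a}$. Since $a$ is not held, the same estimates give $|\varphi_a(t^*)|\lesssim T^{\delta_1/4}$.

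In the window $l_a\le\tau\le l_a+\delta_1/5$ we have $\omega_a-\tau\ge.3\delta_1$. The first term therefore dominates both the second term and $\Gamma_a$, so $S_a\approx T^{-\tau}$. By (5.7), $\xi_a<l_a+\delta_1/10$ at the start of this window, and $\xi_a\ge l_a+\delta_1/5-.001$ at its end. The windows of different nodes are disjoint.

In either case, let $J$ be the number of nodes in question. The Cauchy–Schwarz inequality gives
$$\frac{J\delta_i}{20}\le M^{(i-1)/2}\int\Big(\sum_{a\text{ in generation }i}\dot\xi_a^2\Big)^{1/2}dt\le M^{(i-1)/2}\,\frac{M^{i/2}B}{Q^i}=\frac{\epsilon M^i\delta_i}{k}.\qquad\square$$

**Lemma 5.2** *Under (5.1), there are linear functions $\psi_{i_0},\dots,\psi_k$ of $c/\mu$ and times $t_{i_0}<\dots<t_k<1$, with $t_1=t^*$ in Example B, such that:*

1. *$\psi_i(t_i)\ge T^{\delta_i/5}$;*
2. *$|\psi_i(t)|\le1$ for $i<k$ and all $t\ge t_{i+1}$;*
3. *$\psi_i(t)\le T^{\delta_{i-1}/50}$ for $i>i_0$ and all $t$. In Example A, this bound holds for $|\psi_i(t)|$.*

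**Proof.** Choose a node of generation $k$ uniformly at random. Its ancestor in each generation is uniformly distributed, and $2/9+20\epsilon<1$. Hence some line of descent $a_{i_0},\dots,a_k$ consists of nodes that are both quiet and held. Set
$$t_i:=t_{a_i},\qquad\psi_i:=T^{-.02\delta_i}\varphi_{a_i}.$$
Write $a=a_i$. Since $a$ is held, $t_i<1$. For $i<k$ we also have $\xi_a(t_i)<\omega_a\le l_{a_{i+1}}$, so $t_i<t_{i+1}$. By (5.10), the term $T^{\omega_a}[\sigma_a]$ in (5.5), when present, is at most 1 for $t\ge t_i$.

At time $t_i$, the leading term $T^{\omega_a}[u_a]$ or $T^{\omega_a}S_a$ is at least $T^{\delta_i/4}$. Moreover $|\Gamma_a(t_i)|\le T^{.01\delta_i}$. This follows from (5.8) or (5.9), except when $i=k$ and (5.5) applies. In that case the only guard is $h_a$, and $h_a(t_i)\ge T^{r_a}$ because $a$ is held. This proves (1).

For $t\ge t_{i+1}$ we have $u_a\ge T^{\omega_a}$. The leading term is then $\lesssim1$, by (5.7) in the case of $S_a$. With (5.8) this gives $|\varphi_a|\le T^{.02\delta_i}$, which is (2).

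Finally, (3) follows from (5.2), (5.3), (5.5), and (5.8). The upper bound needs no estimate on $\sigma_a$, whose term is negative. □

## 6 Lower bounds

The duality gap at $\lambda_1$ is $n$. Our first bound covers every homotopy that reaches this accuracy, whether or not it ends at $\lambda_1$.

**Theorem 6.1** *Let $k\ge1$ and $n\ge10^{7k}$. In Example A, consider any $k$-parameter homotopy from $\lambda_0$ to a point $\lambda$ with $c_1^\top x(\lambda)\le\inf_Pc_1^\top x+n$. Then*
$$\ell_\Lambda\ge\ell_P=\Omega\big(k^{-2}n^{1/(6k)}\big)\,d_\Lambda(\lambda_0,\lambda_1).$$

**Proof.** Since $c_1^\top x_1=n$, we have $c_1^\top x(\lambda)\le2n$, and so $x(\lambda)\le2nx_1$. Reverse the path and suppose that (5.1) holds.

The affine subspace containing the path contains $(0,1)$. The vectors $c/\mu$ therefore lie in a linear space of dimension at most $k$. Hence the $k+1$ functions of Lemma 5.2 satisfy a relation $\sum_i\alpha_i\psi_i(t)\equiv0$, with $\max_i|\alpha_i|=|\alpha_j|=1$ for some $j$.

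Evaluate this relation at $t_j$. By (1), term $j$ has absolute value at least $T^{\delta_j/5}$. By (2), each term with $i<j$ has absolute value at most 1. By (3), each term with $i>j$ has absolute value at most $T^{\delta_j/50}$. This is impossible, since $kT^{\delta_j/50}<T^{\delta_j/5}$.

Thus $\ell_P>\epsilon D\sqrt M\ln T/k$. Lemma 4.1 and (4.1) complete the proof. □

**Theorem 6.2** *Let $k\ge1$ and $n\ge10^{7k}$. In Example B, every $k$-segment homotopy from $\lambda_0$ to $\lambda_1$ has*
$$\ell_\Lambda\ge\ell_P=\Omega\big(k^{-2}n^{1/(4k)}\big)\,d_\Lambda(\lambda_0,\lambda_1).$$

**Proof.** Again it suffices to refute (5.1). Consider the vertices of the reversed path at times $t\ge t^*$. Say that such a vertex has *type $j$* if $j$ is the least index with $\psi_j(t)\ge T^{\delta_j/10}$. The last vertex has $c=0$ and so has no type. At most $k-1$ vertices remain. We obtain a contradiction by finding a vertex of each type $j=1,\dots,k$.

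Let $t'\le t_j<t''$ be consecutive vertex times, so that $t'\ge t^*$. For some $\alpha\in[0,1]$,
$$\psi_i(t_j)=\alpha\psi_i(t')+(1-\alpha)\psi_i(t'')\quad\text{for all }i.$$
By (2), $|\psi_i(t_j)|\le1$ and $|\psi_i(t'')|\le1$ for $i<j$. So if $\psi_j(t'')\ge T^{\delta_j/10}$, the vertex at $t''$ has type $j$.

Otherwise (1) gives $\alpha\psi_j(t')\ge T^{\delta_j/10}$. If $j=1$, the vertex at $t'$ has type 1. If $j>1$, then (3) gives $\alpha\ge T^{-\delta_{j-1}/50}$, and for each $i<j$,
$$\psi_i(t')\le2/\alpha\le2T^{\delta_i/50}<T^{\delta_i/10}.$$
So the vertex at $t'$ has type $j$. □

We can now compare the best restricted homotopy with the shortest path.

**Corollary 6.1** *Consider bounded problems with $n$ variables, with $b$ fixed and $c_0=0$, as $n\to\infty$.*

1. *For fixed $k$, the worst-case ratio of the best $k$-segment length to $d_\Lambda$ has order $n^{1/(4k)}$. For $k$-parameter homotopies its order is between $n^{1/(6k)}$ and $n^{1/(4k)}$.*
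2. *For fixed $a>1$, the least number of parameters, or of segments, that guarantees a ratio at most $(\ln n)^a$ has order $\ln n/\ln\ln n$.*

**Proof.** Part 1 combines Theorems 3.1, 6.1, and 6.2. For part 2, use Theorem 3.1 with $k=\lceil\ln n/(2(a-1)\ln\ln n)\rceil$ and Theorem 6.1 with $k=\lfloor\ln n/(6(a+3)\ln\ln n)\rfloor$. □

These bounds also count steps. Suppose a method visits parameter vectors in a $k$-dimensional affine subspace of $\Lambda$, and consecutive centers satisfy $\|\ln(x_+/x)\|_2\le1$. The short-step condition [8, (3.5)], with the constant stated there in Theorem 6.1, implies this. By Lemma 3.1, joining the parameter vectors by segments costs at most $1.1$ in primal length per step. To go from $\lambda_0$ to accuracy $n$ in Example A, the method therefore needs $\Omega(k^{-2}n^{1/(6k)})\,d_\Lambda$ steps, against the bound $O(d_\Lambda)$ of [8, Theorem 3.1] for the whole space.

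Two questions are left open. We have not found the exact exponent for curved paths, which lies between $1/(6k)$ and $1/(4k)$. Also, our lower bounds keep $b$ fixed, and we do not know whether a bounded number of parameters must lose a power of $n$ when $b$ and $c$ may move together.
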